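# On the pseudoconvexity of the ratio of two quadratic functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We characterize the pseudoconvexity of a nonconstant ratio $f$ of two arbitrary quadratic functions on any open convex set where the denominator is positive. It is equivalent to quasiconvexity, and it holds exactly when a Charnes–Cooper transformation and an increasing linear fractional change of scale turn $f$ into a classical convex-over-concave ratio. More generally, we determine how many linear fractional parameters must be fixed to make $f$ pseudoconvex. The results give a polynomial time test, for rational data, on the interior of a polyhedron described by points and directions, and closed form conditions for concave denominators.

**Key Words:** Generalized convexity, fractional programming, pencils of quadratic forms.
**AMS subject classifications:** 26B25, 90C26, 90C32, 15A22

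## 1 Introduction

Ratios of quadratic functions appear in portfolio selection, in data fitting and in eigenvalue problems. When such a ratio is minimized, pseudoconvexity guarantees that every critical point is a global solution. The classical sufficient condition asks for a convex numerator and a positive concave denominator, with the numerator nonnegative unless the denominator is affine [1].

Cambini, Crouzeix and Martein [3] showed that this condition is not necessary. They characterized the pseudoconvex ratios of a quadratic and an affine function on the halfspace where the latter is positive. Other domains for the same class are studied in [5], and squares of affine denominators are treated in [6] by means of the Charnes–Cooper transformation [7]; see also [4, Chapter 7]. Quadratic functions themselves go back to Ferland [9], among others. For the Rayleigh quotient, Ferreira, Németh and Xiao [10, 11] obtained conditions for quasiconvexity by examining the level cones of the associated pencil.

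In this paper both quadratic functions and the open convex domain are arbitrary; we only require a positive denominator and a nonconstant ratio. We prove that the classical condition becomes necessary once projective changes of variables and linear fractional changes of scale are allowed (Theorem 2.2). This is the first case of a more general statement (Theorem 2.1). If the Hessian has at most $r$ negative eigenvalues on the orthogonal space of the gradient at every point, then fixing $r$ linear fractional functions with a common denominator makes the ratio pseudoconvex, and conversely. The main algebraic tool is a max-min principle for two quadratic forms stated by Karow [13], of which we include a proof.

Section 3 gives an algorithm for polyhedral domains. Section 4 deals with concave denominators and recovers the theorem of [3] as the case $r=0$ of a formula for the least $r$.

## 2 The fundamental theorem

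For $x\in\mathbb R^n$ set $\hat x=(x,1)$. For a symmetric matrix $M$ set $M[z]=z^TMz$, and let $\nu_-(M)$ be the number of its negative eigenvalues. A vector $\ell\in\mathbb R^{n+1}$ is identified with the affine function $\ell(x)=\ell^T\hat x$. We study

$$f(x)=\frac{p(x)}{q(x)}=\frac{P[\hat x]}{Q[\hat x]},\tag{2.1}$$

where $P,Q$ are real symmetric matrices of order $n+1$. **Throughout, $C$ is a nonempty open convex set on which $q>0$ and $f$ is not constant.** We write

$$K=\{t\hat x:\ t>0,\ x\in C\},\qquad M_\lambda=P-\lambda Q .$$

Then $K$ is an open convex cone, $f(C)$ is an interval, and no $M_\lambda$ is zero.

Recall that $f$ is pseudoconvex on a convex set if $f(y)<f(x)$ implies $\nabla f(x)^T(y-x)<0$ for all $x,y$ in the set. This implies quasiconvexity, that is, convexity of the sublevel sets. We shall also use the following fact, which is read from a diagonal form of $M$:

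**(L)** If $\nu_-(M)=1$, then $\{z: M[z]<0\}=D\cup(-D)$, where $D$ is an open convex cone and $u^TMv<0$ for all $u,v\in D$.

For every $\lambda$ we have

$$M_\lambda[\hat x]=q(x)\,(f(x)-\lambda).\tag{2.2}$$

Differentiating at a point where $f(x)=\lambda$ gives

$$2\,\hat x^TM_\lambda\hat y=q(x)\nabla f(x)^T(y-x)\qquad\forall y\in\mathbb R^n,\tag{2.3}$$

$$h^T\nabla f(x)=0\ \Longrightarrow\ q(x)\,h^T\nabla^2f(x)h=2M_\lambda[(h,0)].\tag{2.4}$$

In particular, $x$ is critical if and only if $M_\lambda\hat x=0$. Denote by $\kappa(x)$ the number of negative eigenvalues of the restriction of $\nabla^2f(x)$ to $\{h: h^T\nabla f(x)=0\}$.

**Proposition 2.1** *Let $x\in C$ and $\lambda=f(x)$. Then $\kappa(x)=\nu_-(M_\lambda)$ if $x$ is critical, and $\kappa(x)=\nu_-(M_\lambda)-1$ otherwise.*

*Proof* Let $H=\{z:\hat x^TM_\lambda z=0\}$. A vector $z=t\hat x+(h,0)$ belongs to $H$ exactly when $h^T\nabla f(x)=0$, and then $M_\lambda[z]=M_\lambda[(h,0)]$. By (2.4), $\kappa(x)=\nu_-(M_\lambda|_H)$. If $x$ is critical, $H$ is the whole space.

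Otherwise choose $w$ with $\hat x^TM_\lambda w=1$. Since $M_\lambda[\hat x]=0$, the form $M_\lambda$ has one positive and one negative eigenvalue on the plane spanned by $\hat x$ and $w$. If $H'$ is the $M_\lambda$-orthogonal complement of this plane, then $H=\mathbb R\hat x\oplus H'$. Hence $\nu_-(M_\lambda)=1+\nu_-(M_\lambda|_{H'})=1+\kappa(x)$. □

The next three statements concern an arbitrary pair of symmetric matrices. Call $(P,Q)$ *simple* if $Q$ is nonsingular and $Q^{-1}P$ has $n+1$ distinct complex eigenvalues. The lemma is the easiest case of the classical canonical form of a symmetric pencil [15].

**Lemma 2.1** *If $(P,Q)$ is simple, then $\mathbb R^{n+1}$ is a direct sum of lines and planes, mutually orthogonal for both $P$ and $Q$, with the following properties.*

*i) On each plane every $M_\lambda$ is indefinite, and there is a vector $e$ with $M_\lambda[e]=1$ for all $\lambda$.*

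*ii) Each line is spanned by a vector $e$ with either $M_\lambda[e]=\rho-\lambda$ (a falling line) or $M_\lambda[e]=\lambda-\sigma$ (a rising line). The numbers $\rho,\sigma$ attached to different lines are distinct.*

*Proof* Eigenvectors $w,w'$ of $Q^{-1}P$ for different eigenvalues satisfy $w^TQw'=w^TPw'=0$. Since $Q$ is nonsingular, $w^TQw\ne0$. For a real eigenvalue, normalize $w^TQw=\pm1$; this gives ii). For a pair of nonreal eigenvalues $\mu,\bar\mu$, normalize $w^TQw=1$. On the real plane $\{\zeta w+\bar\zeta\bar w:\zeta\in\mathbb C\}$ the form $M_\lambda$ equals $2\,\mathrm{Re}((\mu-\lambda)\zeta^2)$. It is indefinite, and it equals $1$ when $\zeta^2=-i/(2\,\mathrm{Im}\,\mu)$. □

Simple pairs are dense, being the complement of the zero set of a nonzero polynomial. Perturbing $(P+\frac1jI,\,Q)$ slightly, we obtain for any compact interval $[\lambda',\lambda'']$ simple pairs $(P_j,Q_j)\to(P,Q)$ such that

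$$(P_j-\lambda Q_j)-M_\lambda\ \text{ is positive definite for all }\lambda\in[\lambda',\lambda''].\tag{2.5}$$

The following proposition is a form of Karow's principle [13]. For $k=n$ it is a variant of Yuan's lemma [18].

**Proposition 2.2** *Let $0\le k\le n+1$, and assume that $\nu_-(M_\lambda)\le k$ for all $\lambda$ in an interval $J$. Then there is a subspace $S$ of dimension $n+1-k$ on which all the forms $M_\lambda$, $\lambda\in J$, are positive semidefinite.*

*Proof* The set of subspaces of a given dimension is compact, and semidefiniteness passes to the limit. Hence we may assume that $J=[\lambda',\lambda'']$. By (2.5), we may also assume that $(P,Q)$ is simple and that $M_\lambda$ has at least $n+1-k$ positive eigenvalues for each $\lambda\in J$.

Take the vector $e$ of Lemma 2.1 in each plane, in each falling line with $\rho>\lambda''$, and in each rising line with $\sigma<\lambda'$. These vectors, say $g$ in number, satisfy $M_\lambda[e]>0$ on $J$. If $h=n+1-k-g\le0$, we are done.

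Otherwise let $\rho_1>\rho_2>\cdots$ and $\sigma_1<\sigma_2<\cdots$ be the numbers attached to the remaining lines. Counting positive eigenvalues gives

$$\#\{i:\rho_i>\lambda\}+\#\{i:\sigma_i<\lambda\}\ge h\qquad\forall\lambda\in J.$$

For $\lambda=\lambda'$ this shows that $\rho_1,\dots,\rho_h$ exist and lie in $J$. For $\lambda=\rho_i$, $i\le h$, it shows that $\sigma_{h+1-i}$ exists and is less than $\rho_i$. The sum $e$ of the two corresponding vectors satisfies

$$M_\lambda[e]=\rho_i-\sigma_{h+1-i}>0\qquad\forall\lambda.$$

We now have $g+h$ vectors, mutually orthogonal for every $M_\lambda$, on each of which $M_\lambda$ is positive for $\lambda\in J$. Their span is the required subspace. □

**Proposition 2.3** *The set $\Lambda=\{\lambda\in\mathbb R:\nu_-(M_\lambda)\le1\}$ is closed and has at most two connected components.*

*Proof* Closedness follows from the continuity of the eigenvalues. For a simple pair, $\nu_-(M_\lambda)=c+F(\lambda)+R(\lambda)$. Here $c$ is the number of planes, $F(\lambda)=\#\{\rho<\lambda\}$ is nondecreasing, and $R(\lambda)=\#\{\sigma>\lambda\}$ is nonincreasing. Thus $\Lambda$ is the union of the two intervals $\{F=0,\ c+R\le1\}$ and $\{R=0,\ c+F\le1\}$.

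For a general pair, three components would give numbers $\lambda_1<\mu_1<\lambda_2<\mu_2<\lambda_3$ with $\lambda_i\in\Lambda$ and $\mu_i\notin\Lambda$. Apply (2.5) on $[\lambda_1,\lambda_3]$. For large $j$ the simple pair $(P_j,Q_j)$ has the same pattern, which is impossible. □

We can now state the main result.

**Theorem 2.1** *For each integer $r$ with $0\le r\le n$, the following conditions are equivalent:*

*i) each $x\in C$ lies in an affine subspace $E$ of dimension at least $n-r$ such that $f$ is quasiconvex on a convex neighbourhood of $x$ in $E$;*

*ii) $\kappa(x)\le r$ for all $x\in C$;*

*iii) there are linearly independent $\ell_0,\dots,\ell_r\in\mathbb R^{n+1}$, with $\ell_0(x)>0$ on $C$, such that every $M_\lambda$, $\lambda\in f(C)$, is positive semidefinite on $S=\{z:\ell_0^Tz=\dots=\ell_r^Tz=0\}$;*

*iv) there are affine functions $\ell_0,\dots,\ell_r$, with $\ell_0>0$ on $C$, such that $f$ is pseudoconvex on each slice*

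$$\{x\in C:\ \ell_i(x)/\ell_0(x)=c_i,\ i=1,\dots,r\},\qquad c\in\mathbb R^r .$$

*In particular, the least $r$ for which iv) holds is $\max_{x\in C}\kappa(x)$.*

*Proof* **i) ⇒ ii).** If $\kappa(x)>r$, a dimension count gives a direction $h$ of $E$ with $h^T\nabla f(x)=0$ and $h^T\nabla^2f(x)h<0$. Then $t\mapsto f(x+th)$ has a strict local maximum at $0$, which contradicts quasiconvexity.

**ii) ⇒ iii).** By Proposition 2.1, $\nu_-(M_\lambda)\le r+1$ on $f(C)$. Proposition 2.2 gives a subspace $S$ of dimension $n-r$ on which all these forms are positive semidefinite.

It suffices to find such a subspace that does not meet $K$. Indeed, by separation there is then a linear form $\ell_0$ vanishing on it and positive on $K$, and we complete $\ell_0$ to a basis of its orthogonal complement.

Suppose therefore that $\hat x\in S$ for some $x\in C$. By (2.2), $f(x)\ge\lambda$ for all $\lambda\in f(C)$, so $s=f(x)$ is the maximum of $f$. The form $M_s$ is nonpositive on the open set $K$ and vanishes at $\hat x\in K$. Hence it is negative semidefinite. Put $Z=\ker M_s$. Since $x$ is critical,

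$$\operatorname{rank}M_s=\nu_-(M_s)=\kappa(x)\le r,$$

so $\dim Z>\dim S$. Moreover $S\subset Z$, because $M_s$ is positive semidefinite on $S$. On $Z$ we have

$$M_\lambda=(s-\lambda)Q .\tag{2.6}$$

As $f$ is not constant, $Q$ is positive semidefinite on $S$. Choose a subspace $T$ with $S\subset T\subset Z$ and $\dim T=\dim S+1$. Then $\nu_-(Q|_T)\le1$, and there are two cases.

1. $\nu_-(Q|_T)=0$. Put $S'=\{z\in T:z_{n+1}=0\}$. This is a hyperplane of $T$, since $\hat x\in T$, and it misses $K$.

2. $\nu_-(Q|_T)=1$. Let $D\subset T$ be the cone given by (L) for $Q|_T$. Since $Q$ is positive on $K$, the nonempty relatively open convex cones $D$ and $K\cap T$ are disjoint. Let $S'$ be a linear hyperplane of $T$ separating them. It meets none of $K$, $D$ and $-D$.

In both cases $S'\cap K=\emptyset$, $\dim S'=n-r$, and $Q$ is positive semidefinite on $S'$. By (2.6), so is every $M_\lambda$ with $\lambda\le s$. Thus $S'$ can replace $S$.

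**iii) ⇒ iv).** Let $x,y$ lie in the same slice. Put $\lambda=f(x)$, $u=\hat x/\ell_0(x)$ and $v=\hat y/\ell_0(y)$. Then $v-u\in S$ and $M_\lambda[u]=0$, so

$$0\le M_\lambda[v-u]=M_\lambda[v]-2u^TM_\lambda v.$$

By (2.2) and (2.3), this reads

$$\frac{q(y)}{\ell_0(y)}\,\big(f(y)-f(x)\big)\ \ge\ \frac{q(x)}{\ell_0(x)}\,\nabla f(x)^T(y-x),\tag{2.7}$$

and pseudoconvexity on the slice follows.

**iv) ⇒ i).** The slice through $x$ is the intersection of $C$ with an affine subspace defined by $r$ equations. □

The case $r=0$ leads to the complete description of the pseudoconvex ratios. For an affine function $\ell>0$ on $C$, the Charnes–Cooper transformation $\Phi_\ell(x)=\hat x/\ell(x)$ maps $C$ injectively into the hyperplane $\Pi_\ell=\{y:\ell^Ty=1\}$. It maps segments onto segments.

**Theorem 2.2** *The following conditions are equivalent:*

*i) $f$ is pseudoconvex on $C$;*

*ii) $f$ is quasiconvex on $C$;*

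*iii) $x\in C$ and $h^T\nabla f(x)=0$ imply $h^T\nabla^2f(x)h\ge0$;*

*iv) there is an affine function $\ell>0$ on $C$ such that every $M_\lambda$, $\lambda\in f(C)$, is positive semidefinite on $\ell^\perp$;*

*v) there are an affine function $\ell>0$ on $C$, a linear fractional function $\varphi$ strictly increasing on $f(C)$, and linear combinations $U,V$ of $P,Q$ such that*

$$\varphi(f(x))=\frac{U[y]}{V[y]},\qquad y=\Phi_\ell(x),\quad x\in C,$$

*where $U$ is convex on $\Pi_\ell$, $V$ is concave on $\Pi_\ell$ and positive on $\Phi_\ell(C)$, and either $U\ge0$ on $\Phi_\ell(C)$ or $V$ is affine on $\Pi_\ell$;*

*vi) one of the at most two components of $\Lambda$, with end points $\lambda_-$ and $\lambda_+$ (possibly infinite), satisfies $\lambda_-\le f(x)<\lambda_+$ for all $x\in C$.*

*Proof* Theorem 2.1 with $r=0$ gives the equivalence of i)–iv). Under these conditions $f$ has no maximum point in $C$: such a point would be critical, hence a minimum point, and $f$ would be constant.

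**iv) ⇒ v).** Let $m=\inf_Cf$ and $s=\sup_Cf$. Assume first that at least one of them is finite, and put

$$U=\begin{cases}M_m& m>-\infty,\\ Q& m=-\infty,\end{cases}\qquad V=\begin{cases}-M_s& s<+\infty,\\ Q& s=+\infty.\end{cases}$$

Letting $\lambda$ tend to $m$ and to $s$ in iv), we see that $U$ and $-V$ are positive semidefinite on $\ell^\perp$, hence convex on $\Pi_\ell$. By (2.2), $U\ge0$ and $V>0$ on $K$. The ratio $U/V$ is one of

$$\frac{f-m}{s-f},\qquad f-m,\qquad\frac1{s-f}.$$

If $f(C)=\mathbb R$, the same limits show that $Q$ vanishes on $\ell^\perp$, so it is affine on $\Pi_\ell$. In this case take $U=P=M_0$ and $V=Q$.

**v) ⇒ ii).** Each set $\{y\in\Phi_\ell(C):U[y]-tV[y]\le0\}$ is empty or is a sublevel set of a convex function. Its preimage under $\Phi_\ell$ is therefore convex, and the sublevel sets of $f$ are convex.

**iv) ⇒ vi).** The interval $f(C)$ is contained in $\Lambda$ and has no largest element.

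**vi) ⇒ iii).** Suppose that $\kappa(x)>0$, and put $\lambda=f(x)$. By Proposition 2.1, $M_\lambda\hat x=0$ and $M_\lambda[w]<0$ for some $w$. The matrix of $M_{\lambda+\varepsilon}$ on the pair $\hat x,w$ has first entry $-\varepsilon q(x)$ and determinant $-\varepsilon q(x)M_\lambda[w]+O(\varepsilon^2)$. It is negative definite for small $\varepsilon>0$. Thus $\lambda+\varepsilon\notin\Lambda$, which contradicts $\lambda_-\le\lambda<\lambda_+$. □

**Remark 2.1** *For general functions, condition iii) must be supplemented by a condition at the critical points [8], as $f(x)=x^3$ shows. For ratios of quadratic functions no such supplement is needed.*

**Remark 2.2** *For given $p$ and $q$, at most two functions $\ell$, up to sign, serve for all the sets $C$ on which $f$ is pseudoconvex. Indeed, apply Proposition 2.2 with $k=1$ to a component of $\Lambda$, and write $S=\ell^\perp$. By (2.2), $\ell$ cannot vanish at a point where $q>0$ and $f<\lambda_+$.*

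Domains that contain boundary points require only one further condition.

**Corollary 2.1** *Let $Y$ be a convex set with interior $C$, and assume $q>0$ on $Y$. Then $f$ is pseudoconvex on $Y$ if and only if it is pseudoconvex on $C$ and no maximum point of $f$ on $Y$ is critical.*

*Proof* **Necessity** is clear, since $f$ is not constant.

**Sufficiency:** Take $\ell$ as in Theorem 2.2 iv). By continuity, $\ell\ge0$ on $Y$, and $M_\lambda$ is positive semidefinite on $\ell^\perp$ for all $\lambda\in f(Y)$. By (2.2), $\ell$ can vanish on $Y$ only at maximum points of $f$.

Let $x,y\in Y$ with $f(y)<f(x)=\lambda$, so that $\ell(y)>0$. If $\ell(x)>0$, the proof of (2.7) applies. If $\ell(x)=0$, then $\hat x$ minimizes $M_\lambda$ on $\ell^\perp$. Hence $M_\lambda\hat x=c\,\ell$, with $c\neq0$ because $x$ is not critical. By (2.3),

$$q(x)\nabla f(x)^T(w-x)=2c\,\ell(w)\qquad\forall w\in\mathbb R^n.$$

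For $w\in C$ the left side is nonpositive, since $x$ is a maximum point. Thus $c<0$, and $w=y$ gives $\nabla f(x)^T(y-x)<0$. □

## 3 An algorithm to test pseudoconvexity on a polyhedron

Let $C$ be the interior of the polyhedron generated by points $x_i$ and directions $d_j$. This includes halfspaces and orthants. Let $G$ be the matrix with columns $\hat x_i$ and $(d_j,0)$. It has rank $n+1$, and $K=\{Gt:t>0\}$. Condition vi) of Theorem 2.2 leads to the following procedure.

- **STEP 1:** Choose $x_0\in C$. If $f(x_0)$ lies in no component of $\Lambda$ with more than one point, STOP: $f$ is not pseudoconvex. Otherwise let $\lambda_-<\lambda_+$ be the end points of that component.

- **STEP 2:** If $\lambda_+$ is finite and $G^TM_{\lambda_+}G$ has a positive entry, STOP: $f$ is not pseudoconvex.

- **STEP 3:** If $\lambda_-=-\infty$, or if $B=G^TM_{\lambda_-}G$ is positive semidefinite, STOP: $f$ is pseudoconvex. Otherwise choose $w$ with $B[w]<0$.

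- **STEP 4:** For $\delta=1$ and $\delta=-1$, solve $\min\{B[t]:t\ge0,\ w^TBt=\delta\}$. The function $f$ is pseudoconvex if and only if neither problem has a negative value.

The last step tests the copositivity of a matrix with one negative eigenvalue. The reduction of that question to convex programming is known [12].

**Theorem 3.1** *The procedure is correct, and the problems in STEP 4 are convex. If $P,Q,G$ are rational and $q$ is known to be positive on $C$, the pseudoconvexity of $f$ on $C$ can be decided in polynomial time.*

*Proof* **Correctness:** We must test $M_{\lambda_+}<0$ and $M_{\lambda_-}\ge0$ on $K$, for the end points that are finite. Both matrices have at most one negative eigenvalue.

If $M_{\lambda_+}<0$ on $K$, then $K$ lies in one of the two cones in (L). Hence all entries of $G^TM_{\lambda_+}G$ are nonpositive. Conversely, this matrix is not zero, so if its entries are nonpositive its form is negative for all $t>0$.

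The second inequality means that $B[t]\ge0$ for all $t\ge0$. In STEP 4 we have $\nu_-(B)=1$. By (L), every $t$ with $B[t]<0$ satisfies $w^TBt\neq0$, so it can be scaled to satisfy one of the two equations. The matrix $B+Bww^TB/|B[w]|$ is positive semidefinite, and on each feasible set its form differs from $B[t]$ by a constant. Thus both problems are convex.

**Complexity:** Let $\chi(\lambda)$ be the lowest order coefficient of the characteristic polynomial of $M_\lambda$ that does not vanish identically in $\lambda$. Between consecutive real roots of $\chi$ the rank of $M_\lambda$ is constant, and hence so is its inertia. Isolate these roots and compute $\nu_-$ at a rational point of each complementary interval. The components of $\Lambda$ with more than one point are the closures of the maximal runs of consecutive intervals where $\nu_-\le1$. This computation and the sign tests of STEP 2 take polynomial time [2].

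It remains to deal with the possibly irrational number $\lambda_-$. Let $\mu$ be the minimum of $B[t]$ on the standard simplex. Take a minimizer with minimal support $\Sigma$, and let $\mathbf 1$ denote a vector of ones. Then

$$B_{\Sigma\Sigma}\,t_\Sigma=\mu\mathbf 1,\qquad \mathbf 1^Tt_\Sigma=1.$$

This linear system in $(t_\Sigma,\mu)$ is nonsingular. Otherwise there would be $d\ne0$ with $\mathbf 1^Td=0$ and $B_{\Sigma\Sigma}d\in\mathbb R\mathbf 1$. Moving along $d$ would keep the value $\mu$ and reduce the support.

By Cramer's rule, $\mu=R_1(\lambda_-)/R_2(\lambda_-)$. Here $R_1,R_2$ are integer polynomials whose degrees and bit lengths have a polynomial bound independent of $\Sigma$. If $R_1(\lambda_-)\ne0$, the resultant of $R_1$ with the primitive minimal polynomial of $\lambda_-$ is a nonzero integer. The usual bounds on roots and factors [2] therefore provide a computable rational $\eta>0$, of polynomial bit length, such that $\mu=0$ or $|\mu|\ge\eta$.

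Compute a rational $\lambda'\in(\lambda_-,\lambda_+)$ such that the entries of $G^TM_{\lambda'}G$ are within $\eta/4$ of those of $B$. Put

$$B'=G^TM_{\lambda'}G+\tfrac\eta2\mathbf 1\mathbf 1^T.$$

Then $\nu_-(B')\le1$, and the minimum of $B'[t]$ on the simplex lies in $[\mu+\eta/4,\ \mu+3\eta/4]$. It is nonnegative exactly when $\mu\ge0$. We may thus perform STEPS 3 and 4 with the rational matrix $B'$. The vector $w$ comes from symmetric Gaussian elimination, and rational convex quadratic programs are solvable exactly in polynomial time [14]. □

**Remark 3.1** *For polyhedra given by inequalities the problem is coNP-hard, even when $q=1$. Let $L$ be the Laplacian matrix of a graph with $n-1$ vertices and let $k\ge1$ be an integer. Consider $f(y,t)=L[y]-(4k-1)t^2$ on $(-1,1)^{n-1}\times(1,2)$. Here $\Lambda=(-\infty,0]$. So $f$ is pseudoconvex if and only if $L[y]\le4k-1$ on $[-1,1]^{n-1}$, that is, if and only if the graph has no cut with $k$ or more edges.*

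Two examples illustrate the results.

**Example 3.1** *Consider*

$$f(x)=\frac{x_2^2-x_1^2+1}{2x_1x_2-1}$$

*on the interior $C$ of the polyhedron generated by the point $(1,1)$ and the directions $(0,1)$ and $(1,\theta)$, where $\theta\ge0$. Every function $p-\lambda q$ has an indefinite Hessian.*

*STEP 1. We have $M_\lambda[z]=z_2^2-z_1^2-2\lambda z_1z_2+(1+\lambda)z_3^2$. Hence $\Lambda=[-1,+\infty)$, which contains $f(2,2+\theta)$. STEP 2 is void.*

*STEPS 3 and 4. We obtain*

$$B=\begin{pmatrix}2&2&2\theta\\2&1&1+\theta\\2\theta&1+\theta&\theta^2+2\theta-1\end{pmatrix}.$$

*Only the last entry can be negative, so $f$ is pseudoconvex if and only if $\theta\ge\sqrt2-1$. In that case Theorem 2.2 v) holds with $\ell(x)=x_1$: for $y_1=x_2/x_1$ and $y_2=1/x_1$,*

$$f+1=\frac{y_1^2+2y_1-1}{2y_1-y_2^2}.$$

**Example 3.2** *Consider $f(x)=(x_2^2-x_1^2-1)/(2x_1)$ for $x_1>0$. The eigenvalues of $M_\lambda$ are $1$ and $-1\pm\lambda$. Thus $\Lambda=(-\infty,-1]\cup[1,+\infty)$, and the bound of Proposition 2.3 is attained. By Theorem 2.2 vi), the halfplane $x_1>0$ contains exactly four maximal open convex domains of pseudoconvexity. They are given by*

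$$x_2>x_1+1,\qquad x_2<-x_1-1,\qquad |x_2|<x_1-1,\qquad |x_2|<1-x_1 .$$

## 4 An application to concave denominators

In this section $q$ is concave, and $C$ is the whole set $X=\{x:q(x)>0\}$, assumed nonempty. Concavity gives $Q[z]\le0$ when $z_{n+1}=0$, so that

$$\{z:Q[z]>0\}=K\cup(-K).\tag{4.1}$$

We use the S-lemma [16]: if $Q$ takes a positive value and $M[z]\ge0$ whenever $Q[z]\ge0$, then $M-\tau Q$ is positive semidefinite for some $\tau\ge0$.

**Theorem 4.1** *If $f$ is bounded below on $X$, then some $M_\lambda$ is positive semidefinite and $f$ is convex on $X$. Otherwise, the conditions of Theorem 2.1 hold for a given $r$ if and only if there is a subspace of dimension $n-r$ on which $Q$ vanishes and $P$ is positive semidefinite.*

*In particular, $f$ is pseudoconvex on $X$ if and only if one of the following holds:*

*i) $P-\lambda Q$ is positive semidefinite for some real $\lambda$;*

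*ii) $q=\ell\,\ell'$ with $\ell,\ell'$ affine, and $P$ is positive semidefinite on $\ell^\perp$.*

*Proof* Suppose that $f\ge m$ on $X$. By (4.1), $M_m\ge0$ on $\{Q>0\}$. This set is dense in $\{Q\ge0\}$: if $Q[w]=0$ and $Q[z]>0$, with the sign of $z$ chosen so that $w^TQz\ge0$, then $Q[w+tz]>0$ for all $t>0$. By the S-lemma, some $M_\lambda$ is positive semidefinite.

Whenever $M_\lambda=R^TR$, we have $f=\lambda+\|R\hat x\|^2/q(x)$. This function is convex, because $q$ is concave and $\|u\|^2/t$ is jointly convex and nonincreasing in $t>0$.

Suppose now that $f$ is unbounded below, and let $S$ be as in Theorem 2.1 iii). Letting $\lambda\to-\infty$ shows that $Q\ge0$ on $S$. Since $S$ misses $K$ and $-K$, (4.1) gives $Q\le0$ on $S$. Thus $Q$ vanishes on $S$, and $P=M_\lambda$ is positive semidefinite there.

Conversely, a subspace on which $Q$ vanishes misses $K$, and on it $M_\lambda=P$ for all $\lambda$. If $P$ is positive semidefinite on it, separation gives Theorem 2.1 iii), whether or not $f$ is bounded below.

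For the last assertion, note that $Q$ vanishes on a hyperplane $\ell^\perp$ exactly when $Q[z]=(\ell^Tz)(\ell'^Tz)$ for some $\ell'$. □

Thus, when $\operatorname{rank}Q\ge3$, pseudoconvexity, convexity and boundedness from below on $X$ all coincide. We finally return to the class studied in [3].

**Corollary 4.1** *Let $p(x)=\frac12x^TAx-a^Tx+\alpha$, with $A$ symmetric, and $q(x)=b^Tx+\beta$, with $b\ne0$. Let $H=(b,\beta)^\perp\subset\mathbb R^{n+1}$. The least $r$ for which the conditions of Theorem 2.1 hold on $X$ is*

$$\min\{\nu_-(A),\ \nu_-(P|_H)\}.$$

*In particular, $f$ is pseudoconvex on $X$ if and only if $p$ is convex or $p\ge0$ on the boundary of $X$.*

*Proof* The form $Q$ is the product of two linear forms, with kernels $\{z_{n+1}=0\}$ and $H$. The restriction of $P$ to the first kernel is $A/2$.

If $f$ is bounded below, some $M_\lambda$ is positive semidefinite. Then $\nu_-(A)=0$ and $f$ is convex, so the formula holds.

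Otherwise apply Theorem 4.1. A subspace on which $Q$ vanishes lies in one of the two kernels. In these $n$-dimensional spaces, the largest subspaces on which $P$ is positive semidefinite have dimensions $n-\nu_-(A)$ and $n-\nu_-(P|_H)$ respectively. This gives the formula.

Finally, the multiples of the vectors $\hat x$ with $q(x)=0$ are dense in $H$. Hence $\nu_-(P|_H)=0$ means that $p\ge0$ on the boundary of $X$. □

**Remark 4.1** *The last assertion is a reformulation of [3, Theorem 2.1]. In the two nonconvex cases of that theorem, with $A\bar x=a$, $Ac=b$ and $\Delta=q(\bar x)^2+2p(\bar x)\,b^Tc$, the minimum of $p$ on the boundary of $X$ is $p(\bar x)$ and $\Delta/(2b^Tc)$ respectively. In both cases Theorem 2.2 iv) holds with $\ell=q$.*

The separation theorems and the facts on relative interiors used in this paper can be found in [17].
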